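\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Or}{\mathrm{Or}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{The Geometric Resolution of Rhomboid Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhomboid tiling pooling learns from a point cloud without passing coordinates to the network. Its only geometric input is the combinatorial type of the rhomboid tiling up to some order $K$. We determine how much geometry this type retains. For $n$ random points in a cube of dimension $d\ge3$, it fixes every point, up to one global similarity, with error $K^{-(d+1)+o(1)}$. The exponent is optimal, and the law holds from polylogarithmic $K$ up to $K=n$. For arbitrary well-spaced clouds, the error up to a M\"obius map is $O(K^{-1/d})$, independently of $n$. The plane behaves differently. There the interior of the tiling has a phase transition at $K=n^{1/4}$: below this order it is compatible with every conformal deformation, and above it the error is $nK^{-4+o(1)}$.
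\end{abstract}

\section{Introduction}
Graph neural networks for geometric data usually receive their geometry as coordinates, distances or angles. Clustering-based pooling methods such as DiffPool \cite{diffpool} instead build a hierarchy from connectivity and node features. Zhang, Li and Xia \cite{ZLX} combined the two ideas in RTPool. Its clusters are the subsets of the point cloud that a sphere can cut off, and its pooling matrices count the rhomboids that two clusters share. Coordinates are used once, to build the rhomboid tiling, and are then discarded.

Those authors attribute the accuracy of RTPool to the geometric information in the tiling. Their theorems describe cluster membership, weights and running time, and they leave the underlying question open: \emph{if two clouds have the same rhomboid tiling up to order $K$, how different can their shapes be?}

It is not clear that there should be any bound. The tiling records no lengths and compares no distances. When $K\ll n$, its clusters in the interior of the cloud are microscopic, so local errors might accumulate without limit. Also, the second cloud is arbitrary, even when the first is random or evenly spaced.

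We answer the question with three results.

1. In dimension $d\ge3$, errors do not accumulate. A tiling of bounded order determines any well-spaced cloud to a prescribed accuracy, up to a M\"obius map, however large the cloud is (Theorem~\ref{thm:det}).

2. For random clouds in dimension $d\ge3$, order $K$ gives resolution $K^{-(d+1)+o(1)}$ up to similarity. We prove matching upper and lower bounds (Theorem~\ref{thm:main}).

3. In the plane, errors in the interior do accumulate. We find the rate and the threshold $K=n^{1/4}$ (Theorem~\ref{thm:plane}).

\section{Related Work}
\paragraph{Pooling and geometric expressivity}
Bianchi and Lachi \cite{BL} study when pooling preserves the power of message passing. The expressivity theory of geometric networks \cite{joshi,dym,WR} concerns models that read real-valued geometric features. Our question is about what survives when all such features are replaced by a finite incidence structure.

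\paragraph{Rhomboid tilings and Delaunay complexes}
The rhomboid tiling is due to Edelsbrunner and Osang \cite{EO}. The clouds with a given Delaunay triangulation were described in the plane by Rivin \cite{rivin}, and they can form very complicated spaces in high dimension \cite{APT}. Pinkall and Springborn \cite{PS} prove a discrete Liouville theorem whose hypothesis involves edge lengths. Our passage from local rigidity to a nearly conformal map follows the scheme of Rodin and Sullivan for circle packings \cite{RS}, and we then apply Reshetnyak's stability theorem \cite{resh}. Benjamini and Schramm \cite{BS} exploited the fact that planar conformal maps nearly preserve small circles and so change few Delaunay cells. We use the same fact for our planar lower bound, where no interior cell may change at all.

\paragraph{Geometry from combinatorial data}
Ordinal embedding recovers points from distance comparisons \cite{KL,TL,AC,EJ}. The closest local result that we know is by Arias-Castro \cite{AC}. From comparisons among the $K$ nearest neighbours, he shows that all realizations converge when $K\gg\sqrt{n\log n}$. Our lower bound for $K$ close to $n$ uses the one-point perturbation of Ellenberg and Jain \cite{EJ}. For order types, projective or affine rigidity is known for planar grids \cite{BPV}, for limit measures \cite{limits}, and for specially constructed extensions \cite{GP}. These results use orientations of tuples of every diameter. We know of no earlier bound on the shape of a cloud in terms of its truncated rhomboid tiling.

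\section{Method}
\subsection{Truncated Rhomboid Tiling}
\paragraph{Combinatorial type}
A \emph{cloud} is a tuple $X=(x_1,\dots,x_n)$ in $\R^d$, with $d\ge2$ and $n\ge d+2$. Clouds are in general position: no $d+1$ points lie on a hyperplane and no $d+2$ lie on a sphere. For a sphere $S$, let $\In_X(S)$ and $\On_X(S)$ be the sets of indices of the points inside and on $S$. Define
\begin{align*}
\V_K(X)&=\{\In_X(S):\ \On_X(S)=\emptyset,\ |\In_X(S)|\le K\},\\
\T_K(X)&=\{(\In_X(S),\On_X(S)):\ |\On_X(S)|=d+1,\ |\In_X(S)|\le K\}.
\end{align*}
We call the members of $\V_K(X)$ \emph{clusters}. Those of size $k$ are the vertices of the order-$k$ Delaunay complex $\mathrm{Del}_k(X)$. The members of $\T_K(X)$ describe maximal rhomboids, and every rhomboid with $|\In|\le K$ is a face of one of them. Thus $\T_K(X)$ determines $\V_K(X)$, the complexes $\mathrm{Del}_k(X)$ for $k\le K$, and the RTPool clustering matrices between these complexes.

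\paragraph{Distance between shapes}
Let $\Omega=[0,1]^d$. For $X\subset\Omega$ and any cloud $Y$ of $n$ points, put
\[
d_{\rm S}(X,Y)=\inf_{g\text{ similarity}}\ \max_i|g(y_i)-x_i|,\qquad
d_{\rm M}(X,Y)=\inf_{g\text{ M\"obius}}\ \max_i|g(y_i)-x_i|.
\]
Reflections are allowed in both groups, and $d_{\rm M}\le d_{\rm S}$.

\subsection{Rigidity and Resolution}
Call $X\subset\Omega$ \emph{$\Lambda$-well-spaced} if, for some $h>0$, every ball of radius $h$ centred in $\Omega$ contains between $1$ and $\Lambda$ points of $X$.

\begin{theorem}\label{thm:det}
Let $d\ge3$, let $X$ be $\Lambda$-well-spaced, and let $1\le K\le n$. Every cloud $Y$ with $\V_K(X)\subset\V_K(Y)$ satisfies
\[
d_{\rm M}(X,Y)\le C(d,\Lambda)\,K^{-1/d}.
\]
\end{theorem}

The bound does not involve $n$. For random clouds the error is much smaller, and we can identify its exponent.

\begin{theorem}\label{thm:main}
For every $d\ge3$ and $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $X$ consist of $n$ independent uniform points in $\Omega$, and let $(\log n)^A\le K\le n$. With probability tending to $1$ as $n\to\infty$:
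\begin{enumerate}
\item Every cloud $Y$ with $\T_K(Y)=\T_K(X)$ satisfies $d_{\rm S}(X,Y)\le K^{-(d+1)+\eta}$.
\item Some cloud $Y$ with $\T_K(Y)=\T_K(X)$ satisfies $d_{\rm M}(X,Y)\ge K^{-(d+1)-\eta}$.
\end{enumerate}
\end{theorem}

The exponent comes from a simple count. A window containing $K$ points spans about $K^{d+1}$ spheres. These confine one point to relative accuracy $K^{-(d+1)}$, provided that the other points stay fixed. Part 1 says that moving all the points together gains essentially nothing, either within a window or across the cloud. Part 2 says that this relative error can be sustained coherently over macroscopic distances.

For the planar result, let $I$ index the points of $X$ in the central cube $\Omega'=[\frac14,\frac34]^d$. Let $\T_K^I$ consist of the pairs $(Q,E)\in\T_K$ for which $Q\cup E$ meets $I$. Define $d_{\rm M}^I$ like $d_{\rm M}$, with the maximum restricted to $i\in I$.

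\begin{theorem}\label{thm:plane}
Let $d=2$. For every $\eta\in(0,1)$ there is a constant $A$ such that, for $X$ and $K$ as in Theorem~\ref{thm:main}, each of the following holds with probability tending to $1$.
\begin{enumerate}
\item Every cloud $Y$ with $\T^I_K(Y)=\T^I_K(X)$ satisfies $d^I_{\rm M}(X,Y)\le K^{\eta}\min(1,n/K^4)$.
\item Some such $Y$ satisfies $d^I_{\rm M}(X,Y)\ge K^{-\eta}\min(1,n/K^4)$.
\item If $K\le n^{1/4-\eta}$ and $\Phi$ is any fixed injective holomorphic map on a neighbourhood of $\Omega$, then some such $Y$ satisfies $\max_i|y_i-\Phi(x_i)|=o(1)$.
\end{enumerate}
\end{theorem}

\textbf{Note:} The transition is specific to the plane. For $d\ge3$, our proof shows that $\T_K^I$ alone gives $d_{\rm M}^I\le K^{-(d+1)+\eta}$.

\subsection{Consequences for RT Clustering-Based Models}
An RTPool model with $L$ pooling layers and step size $\Delta k$ uses orders up to $L\Delta k+1$.

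\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the following hold with probability tending to $1$.
\begin{enumerate}
\item Let $\tau$ be a target function invariant under similarities and relabelling. Suppose that $|\tau(X')-\tau(X'')|\le\max_i|x'_i-x''_i|$ for clouds of diameter at least $1/2$. Then a function of the unlabelled type of $\T_K(X)$ predicts $\tau(X)$ within $K^{-(d+1)+\eta}$.
\item There is a cloud $Y$ with $d_{\rm S}(X,Y)\ge K^{-(d+1)-\eta}$ such that, given the same node features and input graph, every RTPool model with $L\Delta k+1\le K$ has the same output on $X$ and $Y$.
\end{enumerate}
\end{corollary}

For part 1, evaluate $\tau$ on any cloud of the given type. For part 2, all the matrices and graphs supplied to the model coincide. Thus in $\R^3$, within the range of Theorem~\ref{thm:main}, order $\eps^{-1/4+o(1)}$ is necessary and sufficient to resolve shape to accuracy $\eps$. Part 1 concerns the information available to a model. It does not assert that a particular trained network extracts it.

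\subsection{Outline of the Proofs}
The upper bounds start in one window. Monotonicity of cross-ratios forces $Y$ to be roughly a M\"obius image of $X$ there. We then join nearby points by short chains of nearly cospherical tuples. These chains make the normalized displacement equicontinuous, and its limit must be an infinitesimal M\"obius map. This gives the sharp local error. We glue the local maps and apply Reshetnyak's theorem. Finally, the rhomboids along the boundary locate the point at infinity.

For the lower bounds, we show that the tuples whose signs are at risk form small connected components. We approximate a smooth deformation by moving each component with its own M\"obius map.

\section{Conclusion}
The incidences of a rhomboid tiling of low order determine the global shape of a well-spaced or random cloud in dimension at least three. For random clouds the resolution has exponent exactly $d+1$. We have not determined the optimal exponent for well-spaced clouds, the random case with bounded $K$, or how much the boundary rhomboids add in the plane.

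\appendix
\section{Proofs of Theorems}
Constants $c,C>0$ may change from line to line. They depend on $d$ and on fixed auxiliary choices, but never on $n$, $K$ or $Y$. A set is \emph{$h$-dense in $B$} if every point of $B$ is within distance $h$ of it. Expected numbers of tuples in Poisson processes are computed with the Mecke formula \cite{LP}.

\subsection{Lifts and Signs}
Let $\widehat\R^d=\R^d\cup\{\infty\}$. Define the lifts $v(x)=(1,x,|x|^2)$ and $v(\infty)=(0,0,1)$, and put $\hat v=v/|v|$. The lifts represent the rays in one half of the cone of the form $q(a,b,c)=|b|^2-ac$. M\"obius maps correspond to the matrices that preserve $q$ and this half-cone. Their infinitesimal generators are the \emph{M\"obius fields}. Spheres and hyperplanes are zero sets of linear functionals of $v(x)$. Put
\[
D(x_0,\dots,x_{d+1})=\det\big(v(x_0),\dots,v(x_{d+1})\big).
\]
Orientation-preserving M\"obius maps preserve the sign of $D$.

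A \emph{frame} is a tuple $z=(z_0,\dots,z_{d+1})$ on a sphere, any $d+1$ of whose points are affinely independent. Let $o$ be the centre of the sphere. Replacing the last coordinate of each lift by the power with respect to this sphere gives
\begin{equation}\label{eq:grad}
\nabla_{i}D(z)=2\lambda_i(z_i-o),
\end{equation}
where the cofactors $\lambda_i\ne0$ form the affine dependence of the $z_i$.

\begin{lemma}\label{lem:near}
Let $B$ be a ball or cube of diameter $\rho$. Suppose that a M\"obius map moves each point of a set that is $c\rho$-dense in $B$ by at most $s\rho$, where $s\le c$. Then its matrix is $\Id+O(s)$ in coordinates where $B$ has centre $0$ and diameter $1$. In particular, it moves points within distance $O(\rho)$ of $B$ by $O(s\rho)$.
\end{lemma}
\pf For small $c$, the set contains $d+3$ points whose lifts form a uniformly nondegenerate projective basis. So the matrix is a positive multiple of $\Id+O(s)$. It preserves $q$, so the multiple is $1+O(s)$. \done

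Let $P\subset\R^d$ be finite and in general position. Call $f:P\to\widehat\R^d$ \emph{$R$-faithful} if, for every sphere of radius at most $R$ that misses $P$, some functional is negative on $v(f(x))$ for the points $x$ inside the sphere and positive for the other points. Composing $f$ with a M\"obius map preserves this property.

\begin{lemma}\label{lem:sign}
Let $z=(z_0,\dots,z_{d+2})$. Suppose that either $D\ne0$ on all $(d+2)$-subtuples, or $(z_0,\dots,z_{d+1})$ is a frame and $z_{d+2}$ is off its sphere. There are $R$ and a neighbourhood of $z$ with the following property. If $x$ is a tuple from $P$ in this neighbourhood and $f$ is $R$-faithful, then $f$ either preserves the signs of $D$ on all $(d+2)$-subtuples of $x$ or reverses them all.
\end{lemma}
\pf With alternating signs, these determinants form the linear dependence $\mu(x)$ of the $v(x_i)$. We claim that every $\sigma\in\{\pm1\}^{d+3}$ other than $\pm\sgn\mu(x)$ is cut out, up to a global sign, by a sphere of bounded radius. This is clear for constant $\sigma$.

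Suppose first that $\sigma$ differs from both $\pm\sgn\mu(z)$ on the support of $\mu(z)$. Then some vector with signs $\sigma$ is orthogonal to $\mu(z)$, so some functional has signs $\sigma$ on the $v(z_i)$. After a perturbation, its zero set is a sphere. This sphere works for all $x$ near $z$.

Otherwise we are in the second case of the lemma. We may assume that $\sigma_i=\sgn\mu_i(x)$ for $i\le d+1$ and $\sigma_{d+2}=-\sgn\mu_{d+2}(x)$. Put $t=|\mu_{d+2}(x)|/\sum_{i\le d+1}|\mu_i(x)|$. The vector $(t\sigma_0,\dots,t\sigma_{d+1},\sigma_{d+2})$ is orthogonal to $\mu(x)$, so it lists the values of a functional. As $x\to z$ we have $t\to0$, and the zero set of this functional tends to the sphere of the frame. This proves the claim.

By faithfulness, every such $\sigma$ is the sign vector of a functional on the $v(f(x_i))$. A nonzero dependence $\mu'$ of these vectors excludes every $\sigma$ that agrees with $\sgn\mu'$ on its support. Hence every such $\mu'$ has full support, and $\sgn\mu'=\pm\sgn\mu(x)$. The dependence is therefore unique up to scale and is given by the signed determinants. \done

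\begin{lemma}\label{lem:pin}
Let $w_*\in\widehat\R^d$, and let $L_1,\dots,L_s$ span the annihilator of $v(w_*)$. There are $\theta,C>0$ with the following property. Suppose that $w$ is within chordal distance $\theta$ of $w_*$, and that functionals $L_k^\pm$ within $\theta$ of $L_k$ satisfy
\[
|L_k^\pm(\hat v(w))|\le\beta,\qquad L_k^+(\hat v(w'))\ge0\ge L_k^-(\hat v(w'))\qquad(1\le k\le s).
\]
Then the chordal distance from $w$ to $w'$ is at most $C\beta$.
\end{lemma}
\pf Write $\hat v(w')=a\hat v(w)+\xi$ with $\xi\perp\hat v(w)$. The hypotheses give $|L_k(\xi)|\le\beta+\theta|\xi|$. For small $\theta$ we also have $\max_k|L_k(\xi)|\ge c|\xi|$. So $|\xi|\le C\beta$. \done

\subsection{Rigidity in One Window}
Let $U$ be the open unit ball and let $M=10\sqrt d$. Until Lemma~\ref{lem:local}, we consider finite sets $P_j\subset\overline B(0,M)$ in general position that are $o(1)$-dense in $U$. We also fix $R_j$-faithful maps $f_j$ on $P_j$, with $R_j\to\infty$.

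\begin{lemma}\label{lem:coarse}
There are an open ball $U_0$ with $\overline U_0\subset U$ and M\"obius maps $g_j$ such that $g_jf_j-\id\to0$ uniformly on $P_j\cap\overline U_0$.
\end{lemma}
\pf \textbf{Step 1: Coordinates.} Fix $b_0,\dots,b_{d+1},e\in U$ in general position, and choose points $b_i^j,e^j\in P_j$ converging to them. After composing with a reflection, $f_j$ preserves the sign of $D(b^j)$.

Any tuple $z$ in $U$ with $D(z)\ne0$ can be joined to $b$ by exchanging one point at a time, passing through generic auxiliary points. Each exchange falls under the first case of Lemma~\ref{lem:sign}. So $f_j$ eventually preserves the sign of $D$ on tuples converging to $z$. By compactness, this holds uniformly on compact sets of such $z$.

Let $t_0(x),\dots,t_{d+1}(x)$ be the coordinates of $v(x)$ in the basis $v(b_i)$, rescaled so that $t_i(e)=1$. Define the coordinates $s_i(x)$ of $v(f_j(x))$ in the same way from $f_j(b_i^j)$ and $f_j(e^j)$. By Cramer's rule, for large $j$, any minor of $t$-coordinates that is bounded away from zero has the same sign as the corresponding minor of $s$-coordinates.

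On a small closed ball $U_1$ about $e$ we may therefore put
\[
\alpha_i=\log(t_i/t_0),\qquad a_i=\log(s_i/s_0).
\]
For $k\ge2$, the map $(\alpha_1,\alpha_k)$ is a submersion at $e$. Indeed, since $d\ge2$, the kernel of the projection onto coordinates $0,1,k$ contains some $v(b_l)$, and this vector is not tangent to the cone at $v(e)$. So the image of $U_1$ contains a square $[-2h,2h]^2$. Choose a ball $U_0\subset U_1$ about $e$ on which all $|\alpha_i|<h/2$.

\textbf{Step 2: The $a_i$ are nearly proportional to the $\alpha_i$.} Let $\gamma=\gamma_j\to0$ slowly enough that two properties hold on $P_j\cap U_1$. First, if $\alpha_1$, $\alpha_k$ or $\alpha_1-\alpha_k$ increases by at least $\gamma$ from one point to another, then $a_1$, $a_k$ or $a_1-a_k$, respectively, strictly increases. This comes from the $2\times2$ minors. Second, every axis-parallel square of side $\gamma$ in $[-2h,2h]^2$ contains the image of a point.

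Put $\varphi_i(u)=\max\{a_i(x):x\in P_j\cap U_1,\ \alpha_i(x)\le u\}$. Then
\[
\varphi_i(\alpha_i(x)-\gamma)<a_i(x)\le\varphi_i(\alpha_i(x)).
\]
Take intervals $[u,u']$ and $[w,w']$ in $[-h,h]$ with $u'-u\ge w'-w+7\gamma$. Choose points $x,x'$ whose images lie in
\[
[u+\gamma,u+2\gamma]\times[w-\gamma,w]\quad\text{and}\quad[u'-\gamma,u']\times[w'+\gamma,w'+2\gamma].
\]
Then $\alpha_1-\alpha_k$ increases by at least $\gamma$ from $x$ to $x'$. Hence
\[
\varphi_1(u')-\varphi_1(u)>a_1(x')-a_1(x)>a_k(x')-a_k(x)>\varphi_k(w')-\varphi_k(w).
\]
The same holds with $1$ and $k$ exchanged.

Let $\kappa=\varphi_1(\sqrt\gamma)-\varphi_1(0)>0$. It follows that each $\varphi_i$ increases by at least $\kappa$ on intervals of length $\sqrt\gamma+14\gamma$, and by at most $\kappa$ on intervals of length $\sqrt\gamma-14\gamma$. Sum these increments and use $a_i(e^j)=0$. With $p_j=\kappa/\sqrt\gamma$, we get
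\[
a_i=p_j(\alpha_i+o(1))\quad\text{uniformly on }P_j\cap\overline U_0 .
\]

\textbf{Step 3: The factor tends to $1$.} Let $p\in[0,\infty]$ be a limit point of $(p_j)$. For $u>0$ put $G_p(u)=\log(e^{pu}-1)$, with the conventions $G_0(u)=\log u$ and $G_\infty(u)=u$.

Consider points $x,x'$ whose $(\alpha_1,\alpha_2)$-coordinates tend to small positive pairs $(u,w)$ and $(u',w')$. In the limit, the $t$-minor of $e^j,x,x'$ in columns $0,1,2$ has the sign of
\[
G_1(u)-G_1(w)-G_1(u')+G_1(w').
\]
If this is positive, so is the $s$-minor for large $j$. Hence the same expression with $G_p$ is nonnegative. (When $p=\infty$, divide by $p_j$ before taking the limit.) By continuity and symmetry, equal increments of $G_1$ correspond to equal increments of $G_p$. So $G_p$ is an affine function of $G_1$. Now $G_\infty'=1$, while $G_p'(u)=1/u+p/2+O(u)$ for finite $p$. This forces $p=1$.

\textbf{Step 4: A M\"obius map.} We now have invertible matrices $\mathsf A_j$ such that $\mathsf A_jv(f_j(x))$ is a positive multiple of $v(x)+o(1)$ on $P_j\cap\overline U_0$. The forms $q\circ\mathsf A_j^{-1}$ vanish on these vectors. After scaling them to norm $1$, any limit vanishes on $v(U_0)$ and is therefore a multiple of $q$. So $q\circ\mathsf A_j^{-1}$ is a multiple of $q\circ\mathsf B_j$, for some $\mathsf B_j\to\Id$. The matrix $\mathsf B_j\mathsf A_j$ preserves the cone and induces the required $g_j$. \done

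Now fix numbers $\delta_j\to0$ and an even integer $\ell$. Given a frame $z$, a number $\theta>0$ and a sign $\sigma$, a \emph{link of sign $\sigma$} is a tuple $a=(a_0,\dots,a_{d+1})$ from $P_j$ with
\[
|a_i-z_i|<\theta\ \text{ for all }i,\qquad 0<\sigma D(a)<\delta_j .
\]
Call $(P_j)$ \emph{rich} if, for every frame with $z_1,\dots,z_{d+1}\in U$ and every $\theta$, there is a neighbourhood $N$ of $z_0$ such that the following hold for large $j$.
\begin{itemize}
\item[(a)] Every $x\in P_j\cap N$ occurs as $a_0$ in links of both signs.
\item[(b)] Suppose that $z_0\in U$. For all $x,x'\in P_j\cap N$ and all signs $\sigma_1,\dots,\sigma_\ell$, there are points $x=w_0,w_1,\dots,w_\ell=x'$ and links of these signs such that the $k$th link has $\{a_0,a_1\}=\{w_{k-1},w_k\}$. The point of even index is $a_0$.
\end{itemize}

\begin{lemma}\label{lem:fine}
If $(P_j)$ is rich, there are M\"obius maps $g_j$ with $\max_{x\in P_j}|g_jf_j(x)-x|=O(\delta_j)$.
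\end{lemma}
\pf Put
\[
t_j=\delta_j+\inf_g\max_{x\in P_j\cap\overline U_0}|gf_j(x)-x|.
\]
By Lemma~\ref{lem:coarse}, $t_j\to0$. After composing with M\"obius maps, we may assume that $|f_j-\id|\le t_j$ on $P_j\cap\overline U_0$.

We use the following consequence of Lemma~\ref{lem:sign}. Suppose that $z_1,\dots,z_{d+1}$ lie in an open ball of $U$ on which $f_j-\id\to0$ uniformly. Then $f_j$ eventually preserves the sign of $D$ on all tuples near the frame $z$. To see this, add a point of that ball off the sphere. The determinant omitting $z_0$ keeps its sign by continuity, so all the others do too.

\textbf{Step 1: The error is $O(t_j)$ on all of $P_j$.} Let $w_*\in\overline B(0,M)$. The spheres through $w_*$ that meet $U_0$ correspond to a nonempty open subset of the annihilator of $v(w_*)$. So there are $d+1$ frames with $z_0=w_*$ and all other points in $U_0$ whose functionals $\det(\,\cdot\,,v(z_1),\dots,v(z_{d+1}))$ span this annihilator.

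Let $x\in P_j$ be near $w_*$. For each frame take the two links from (a), with small $\theta$. The functionals
\[
\det\big(\,\cdot\,,v(f_j(a_1)),\dots,v(f_j(a_{d+1}))\big)
\]
are $O(t_j)$ at $v(x)$ and have opposite signs at $v(f_j(x))$. Lemma~\ref{lem:pin} gives $|f_j(x)-x|\le Ct_j$. A finite cover of $\overline B(0,M)$ makes $C$ uniform.

It remains to prove that $t_j=O(\delta_j)$. Suppose instead that $\delta_j/t_j\to0$ along a subsequence. The functions $u_j=(f_j-\id)/t_j$ are uniformly bounded. Links close to a frame in $U$ keep their signs. So Taylor's formula gives, for such a link $a$ of sign $\sigma$,
\begin{equation}\label{eq:link}
\sigma\sum_i\nabla_iD(a)\cdot u_j(a_i)\ge-\delta_j/t_j-O(t_j)=-o(1).
\end{equation}

\textbf{Step 2: Equicontinuity.} Fix $z_0\in\overline U_0$, a unit vector $\nu$ and $\gamma>0$. Take a sphere in $U$ with normal $\nu$ at $z_0$. Choose $z_2,\dots,z_{d+1}$ on it so that, together with $z_0$, they are affinely independent. Complete the frame with a generic point $z_1$ of the sphere very close to $z_0$.

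As $z_1\to z_0$, the normalized affine dependence tends to $(1,-1,0,\dots,0)$. By \eqref{eq:grad}, we can choose $z_1$ and then $\theta$ so that on all links
\[
\nabla D=\kappa\big((\nu,-\nu,0,\dots,0)+O(\gamma)\big),
\]
with a fixed $\kappa\ne0$. In (b), choose the signs so that \eqref{eq:link} reads
\[
\nu\cdot(u_j(w_{k-1})-u_j(w_k))\le C\gamma+o(1)\qquad(1\le k\le\ell).
\]
Summing gives $\nu\cdot(u_j(x)-u_j(x'))\le C\ell\gamma+o(1)$ for all $x,x'\in P_j\cap N$. Here $C$ and $\ell$ do not depend on $\gamma$. Let $\nu$ run over the coordinate directions. The Arzel\`a--Ascoli argument then gives a subsequence and a continuous $u$ such that $u_j-u\to0$ uniformly on $P_j\cap\overline U_0$.

\textbf{Step 3: The limit is a M\"obius field.} Apply (a) and \eqref{eq:link} with both signs, and let $\theta\to0$. Every frame in $U_0$ satisfies
\[
\sum_i\lambda_i(z_i-o)\cdot u(z_i)=0.
\]
So for each sphere in $U_0$, with centre $o$ and radius $\rho$, the function $\nu\mapsto\nu\cdot u(o+\rho\nu)$ on unit vectors is the restriction of an affine function. This property survives mollification, and the M\"obius fields form a finite-dimensional space. We may therefore assume that $u$ is smooth.

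Each Taylor coefficient $\nu\cdot\nabla^ku(o)[\nu,\dots,\nu]$ is then affine on the unit sphere. For odd $k$ it is even in $\nu$, hence constant. The case $k=1$ says that the symmetric part of $\nabla u$ is scalar. For $d\ge3$, the solutions of this conformal Killing equation are exactly the M\"obius fields. For $d=2$ it says that $u$ is holomorphic. Then $k=3$ shows that $\operatorname{Re}(u'''(o)\nu^2)$ is constant in $\nu$. So $u$ is a quadratic polynomial, which is again a M\"obius field.

Compose $f_j$ with the flow of $u$ at time $-t_j$. The error on $P_j\cap\overline U_0$ becomes $o(t_j)$. Thus $t_j\le\delta_j+o(t_j)$, a contradiction. \done

Say that $P$ is \emph{$(R,\eps)$-rigid} if every $R$-faithful map $f$ on $P$ satisfies $|gf-\id|\le\eps$ on $P$ for some M\"obius map $g$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item There are $R,C,h_0$ such that every finite $P\subset\overline B(0,M)$ in general position that is $h$-dense in $U$, with $h\le h_0$, is $(R,Ch)$-rigid.
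\item For $\zeta\in(0,1)$ there are $R,b,m_0>0$ with the following property. A Poisson process of intensity $m\ge m_0$ on any measurable set between $U$ and $\overline B(0,M)$ is $(R,m^{-(d+1)+2\zeta})$-rigid with probability at least $1-\exp(-m^b)$.
\end{enumerate}
\end{lemma}
\pf Fix a frame $z$ and $\theta>0$. All the gradients in \eqref{eq:grad} are nonzero. Choose a small ball $N_{d+1}$ about $z_{d+1}$, and then much smaller balls $N_i$ about the other $z_i$. We take all radii below $\theta$, and $N_i\subset U$ whenever $z_i\in U$. For small $\delta$, with all other variables fixed anywhere in their balls:
\begin{itemize}
\item[(i)] for each $i$, the set $\{x_i\in N_i:|D|<\delta\}$ has volume at most $C\delta$;
\item[(ii)] for each sign $\sigma$, the set $\{x_{d+1}\in N_{d+1}:0<\sigma D<\delta\}$ has volume at least $c\delta$ and contains a ball of radius $c\delta$.
\end{itemize}

\textbf{Part 1.} By (ii), a sequence of $h_j$-dense sets is rich, with $\ell=2$, whenever $h_j\ll\delta_j\to0$. If the claim failed, there would be examples with $R_j\to\infty$, $h_j\to0$ and optimal errors $e_j\gg h_j$. Choose $\delta_j\to0$ with $h_j\ll\delta_j\ll e_j$. This contradicts Lemma~\ref{lem:fine}.

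\textbf{Part 2.} Fix an even $\ell\ge2/\zeta$, and put
\[
\delta=m^{-(d+1)+\zeta},\qquad m_1=m^{1-\zeta/(2d+2)},\qquad p=m_1^d\delta,\qquad \mu=(m_1p)^\ell/m_1 .
\]
Then $m_1p=m^{\zeta/2}$, $p\le1$, $\delta\le p^2$ and $\mu\ge1$.

Fix $x,x'\in N_0$ and the signs. Let $Z$ count the chains in (b) with points in the balls $N_i$, where each of the $(d+1)\ell-1$ free positions is filled from its own independent Poisson process of intensity $m_1$. Call the last $d$ points of each link its \emph{anchors}. Applying (ii) to the last anchor of each link gives $\mathbb EZ\ge c\mu$.

To bound $\mathbb EZ^2$, fix one chain and the set of positions in which a second chain has new points. Integrate over the new anchors first. By (i), a link with a new anchor contributes at most $Cm_1^d\delta=Cp$. Call the other links \emph{tied}.

Consider a maximal run of $t\ge1$ consecutive new points $w_k$. It touches $t+1$ links, of which $s$ are tied, say. Integration over the run gains a factor $C\delta^{\min(s,t)}$. To see this, discard one link, untied if possible. Assign each link on its left to that link's right endpoint, and each link on its right to that link's left endpoint. Integrate outwards from the discarded link, using (i) for each tied link.

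Since $\delta\le p^2$ and $s\le2\min(s,t)$, we have $\delta^{\min(s,t)}\le p^s$. So the run and its links contribute at most
\[
Cm_1^tp^{t+1}=C(m_1p)^{t+1}/m_1 .
\]
Different runs touch disjoint sets of links, and every other link contributes $O(1)$. The total is at most $C\mu$. Thus $\mathbb EZ^2\le C\mu\,\mathbb EZ$, and $\mathbb P(Z>0)\ge c$ by Cauchy--Schwarz.

For (a), count single links through $x$ in the same way. The mean is at least $cm_1^{d+1}\delta\ge c$. Given one link, the links with at least one new point contribute at most $Cm_1^{d+1}\delta$, by (i). Again the success probability is at least $c$.

The original process splits into at least $cm/m_1$ independent trials of these experiments. Put $b=\zeta/(8d+8)$. A union bound over $x,x'$ and the signs shows that, for large $m$, conditions (a) and (b) hold with $N=N_0$ except with probability $\exp(-m^{2b})$.

A condition for $(z,\theta)$ implies the same condition for $(z',2\theta)$ whenever $z'$ is close enough to $z$. So richness follows from countably many conditions. Suppose that part 2 is false. For each $j$ there are then arbitrarily large $m_j$ for which rigidity with $R=j$ fails with probability greater than $\exp(-m_j^b)$. For large $m_j$, some such failing sample is $1/j$-dense in $U$ and satisfies the first $j$ conditions. These samples form a rich sequence whose errors are at least $m_j^\zeta\delta_j$. This contradicts Lemma~\ref{lem:fine}. \done

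\subsection{Global Rigidity}
We use the following special case of Reshetnyak's stability theorem for mappings of bounded distortion on John domains \cite[Chapter 4]{resh}.

\medskip\noindent\textbf{Reshetnyak's theorem.} \emph{For $d\ge3$ there are $\eps_0,C>0$ with the following property. Let $F$ be a smooth map from a cube of side $\rho$ to $\R^d$, with nonvanishing Jacobian. Suppose that the ratio of the largest to the smallest singular value of $\nabla F$ is everywhere at most $1+\eps$, where $\eps\le\eps_0$. Then $|gF-\id|\le C\eps\rho$ on the cube for some M\"obius map $g$.}\medskip

\begin{lemma}\label{lem:glue}
Divide $\Omega$ into dyadic cells of side $2r$, and let $X$ be $cr$-dense in $\Omega$. Suppose that $\eps\le c$, and that for each cell centre $z$ there is a M\"obius map $g_z$ with
\[
|g_z(y_i)-x_i|\le\eps r\quad\text{whenever }|x_i-z|\le Mr.
\]
Then $d_{\rm M}(X,Y)\le C\eps$ if $d\ge3$, and $d_{\rm M}(X,Y)\le C\eps/r^2$ if $d=2$.
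\end{lemma}
\pf By Lemma~\ref{lem:near}, for neighbouring cells the matrix of $g_zg_{z'}^{-1}$ is $\Id+O(\eps)$ in the coordinate $(x-z)/r$.

\textbf{Case 1: $d=2$.} Use complex $2\times2$ matrices. Undoing the rescaling multiplies the off-diagonal entries by $r$ and $1/r$. So each transition has matrix $\Id+O(\eps/r)$ in the coordinate $x$. Any two cells are $O(1/r)$ steps apart. If $\eps/r^2$ is small, every $g_zg_{z'}^{-1}$ therefore has matrix $\Id+O(\eps/r^2)$, and any one $g_z$ works. Otherwise the claim is trivial.

\textbf{Case 2: $d\ge3$.} Let $\mathsf A_z$ be the matrix of $g_z^{-1}$. Take a smooth partition of unity $(\psi_z)$ on $\Omega$, subordinate to the doubled cells, with $|\nabla\psi_z|\le C/r$. Writing $\dagger$ for the adjoint with respect to $q$, put
\[
\mathsf A(x)=\sum_z\psi_z(x)\mathsf A_z,\qquad \mathsf G=\mathsf A\,(\mathsf A^\dagger\mathsf A)^{-1/2}.
\]
Let $\mathsf S$ be the matrix of $x\mapsto z+rx$. On the cell of $z$ and its neighbours,
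\[
\mathsf A=\mathsf A_z\mathsf S(\Id+\mathsf E)\mathsf S^{-1},\qquad |\mathsf E|+r|\nabla\mathsf E|\le C\eps .
\]
So the inverse square root is defined by its power series at $\Id$. Since $\mathsf A_z$ and $\mathsf S$ preserve $q$, the matrix $\mathsf G$ has a representation of the same form. Also $\mathsf G^\dagger\mathsf G=\Id$, so $\mathsf G(x)$ is the matrix of a M\"obius map. Let $F(x)\in\widehat\R^d$ be the image of $x$ under this map. On the same cells,
\[
g_zF=\id+O(\eps r),\qquad\nabla(g_zF)=\Id+O(\eps).
\]
Thus $F$ has distortion $1+O(\eps)$ everywhere.

If $F$ omits a point on a cube $W\subset\Omega$ of side $\rho$, we can send that point to $\infty$. Reshetnyak's theorem then gives a M\"obius map $g_W$ with
\begin{equation}\label{eq:cube}
|g_WF-\id|\le C\eps\rho\quad\text{on }W.
\end{equation}
We show by doubling that $F$ omits a point on every axis-parallel cube. This is clear for $\rho\le2r$. Cover a cube of side $\rho$ by $3^d$ cubes of side $\rho/2$, each sharing a cube of side $\rho/4$ with the central one, $W'$. By \eqref{eq:cube} for these cubes and Lemma~\ref{lem:near}, $g_{W'}F$ is finite on the whole cube. So \eqref{eq:cube} holds there too, with the same constant.

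Finally, let $W_0\subset\dots\subset W_k=\Omega$ be nested dyadic cubes containing $x_i$, starting with its cell, whose centre is $z$. By Lemma~\ref{lem:near}, $g_{W_0}g_z^{-1}$ moves points near $W_0$ by $O(\eps r)$. Likewise, $g_{W_{l+1}}g_{W_l}^{-1}$ moves points near $W_l$ by $O(\eps2^lr)$. Summing the geometric series gives $|g_\Omega(y_i)-x_i|\le C\eps$. \done

\noindent\textbf{Proof of Theorem~\ref{thm:det}.} Since $d_{\rm M}\le\sqrt d$, we may assume that $K$ is large. Choose a dyadic $r$ comparable to $c_1hK^{1/d}$, with $c_1=c_1(d,\Lambda)$ small. Then every ball of radius $Rr$ contains at most $K$ points. Also $r\le1/2$, because $K\le n\le C\Lambda h^{-d}$.

Rescale $X\cap\overline B(z,Mr)$ by $1/r$ about a cell centre $z$. The map $x_i\mapsto y_i$ on this set is $R$-faithful, because $\V_K(X)\subset\V_K(Y)$. Lemma~\ref{lem:local}(1) gives the hypothesis of Lemma~\ref{lem:glue} with $\eps=Ch/r\le CK^{-1/d}$. \done

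In the random case we may work with a Poisson process of intensity $n$ on $\Omega$. For large $A$, all our Poisson events fail with probability $o(1/n)$. Conditioning on exactly $n$ points multiplies this probability by $O(\sqrt n)$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(1).} \textbf{Step 1: A M\"obius map.} Choose a dyadic $r$ with $m=nr^d$ comparable to $c_1K$, for small $c_1$. Put $\zeta=\eta/4$ and $\eps=m^{-(d+1)+2\zeta}$. By Chernoff bounds, $X$ is $cr$-dense and every ball of radius $Rr$ contains at most $K$ points. Apply Lemma~\ref{lem:local}(2) in each of the at most $n$ cells, and then Lemma~\ref{lem:glue}. For every admissible $Y$ we obtain a M\"obius map $g$ such that the points $\tilde x_i=g(y_i)$ satisfy $|\tilde x_i-x_i|\le C\eps$.

Let $w=g(\infty)$. It suffices to show that $w$ is within chordal distance $O(\eps)$ of $\infty$. A M\"obius map with matrix $\Id+O(\eps)$ then sends $w$ to $\infty$, and its composition with $g$ is the required similarity.

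\textbf{Step 2: The tiling determines shallow half-spaces.} Let $E$ be a set of $d$ indices. The spheres through these points form a line, which the other points divide into intervals with distinct sets $\In$. Let $Q$ be disjoint from $E$, with $|Q|\le K$. The endpoints of the interval with $\In=Q$, if there is one, are exactly the members of $\T_K$ of the form $(Q\setminus\{i\},E\cup\{i\})$. There is exactly one such member if and only if $Q$ is the set of points on one side of the hyperplane through $E$. So a hyperplane spanned by $X$ with at most $K$ points on one side induces the same partition as the corresponding hyperplane of $Y$.

\textbf{Step 3: Nearly flat tuples at the boundary.} Fix a facet $\Pi$ of $\Omega$. In its relative interior choose two affinely independent tuples $(z_1,\dots,z_d)$ whose $(d-2)$-dimensional circumspheres are disjoint. Add to each a generic point $z_0$ of $\Pi$.

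Every point of $\widehat\R^d$ is off one of the two circumspheres. By compactness there is a finite set of interior points $o$ of $\Omega$ such that, whatever $w$ is, one of the two tuples and one $o$ satisfy
\begin{equation}\label{eq:ref}
|\det(v(o),v(z_1),\dots,v(z_d),\hat v(w))|\ge c.
\end{equation}

Write $\Or(a_0,\dots,a_d)=D(a_0,\dots,a_d,\infty)$ for the orientation determinant. Take the slab of thickness $h=c_2K/n$ along $\Pi$ and stretch it to thickness $1$. Its points form a Poisson process of intensity $c_2K$. At the tuple of points at height $1/2$ above $z_0,\dots,z_d$, the function $\Or$ vanishes and all its $d+1$ partial gradients are nonzero. These are the only properties used in the argument for (a) in Lemma~\ref{lem:local}(2).

That argument therefore gives, for each of our finitely many tuples and any fixed $\theta$, tuples $a^\pm$ of points of $X$ in the slab with
\[
|a_k^\pm-z_k|\le\theta+h,\qquad0<\pm\Or(a^\pm)<\eps .
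\]
Over the facet, the hyperplane through $a_1^\pm,\dots,a_d^\pm$ stays within $Ch$ of $\Pi$. For small $c_2$, it has at most $K$ points on its outer side.

\textbf{Step 4: Locating $w$.} Choose the tuple and $o$ as in \eqref{eq:ref}, and a point $x\in X$ close to $o$. The product
\[
\Or(a_0^\pm,a_1^\pm,\dots,a_d^\pm)\,\Or(x,a_1^\pm,\dots,a_d^\pm)
\]
has opposite signs for $a^+$ and $a^-$. By Step 2, the same is true in $Y$. After applying $g$, it is true of
\[
D(\tilde a_0^\pm,\dots,\tilde a_d^\pm,w)\,D(\tilde x,\tilde a_1^\pm,\dots,\tilde a_d^\pm,w).
\]
For small $\theta$ and $c_2$, the second factor has the same sign in both cases, by \eqref{eq:ref}. So the functionals
\[
L^\pm=\det(v(\tilde a_0^\pm),\dots,v(\tilde a_d^\pm),\,\cdot\,)
\]
have opposite signs at $v(w)$. They are $O(\eps)$ at $v(\infty)$. They are also within $O(\theta+c_2+\eps)$ of $\det(v(z_0),\dots,v(z_d),\,\cdot\,)$, which is a nonzero multiple of the affine equation of $\Pi$.

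The equations of all the facets span the annihilator of $v(\infty)$. Only finitely many choices of tuples occur, so $\theta$ and $c_2$ can be fixed in advance. Lemma~\ref{lem:pin} completes the proof. \done

\noindent\textbf{Proof of Theorem~\ref{thm:plane}(1).} Repeat Step 1 above for $X\cap\Omega'$, dividing $\Omega'$ into cells. A sphere of radius at most $Rr$ that encloses a point of $I$ cuts off a vertex of some member of $\T_K^I(X)$. This set is therefore a cluster of $Y$. So the local maps are again faithful, since spheres enclosing no point of $I$ impose no condition. Lemma~\ref{lem:glue} gives
\[
d^I_{\rm M}\le C\eps/r^2\le CnK^{-4+\eta/2}.
\]
Also $d^I_{\rm M}\le1$ trivially. \done

\subsection{Deformations That Preserve the Tiling}
\paragraph{Large orders}
Suppose first that $K>n/(\log n)^{4d}$, and put $t=n^{-(d+1)-\eta/2}$. A given point lies within distance $t$ of a sphere or hyperplane spanned by the other points with probability $O(n^{d+1}t)=o(1)$. By Markov's inequality, with probability tending to $1$ some point of $I$ does not. Moving this point by $t/2$ changes no sign of $D$ or $\Or$, and hence no rhomboid. Lemma~\ref{lem:near}, applied to the unmoved points, gives $d_{\rm M}\ge d_{\rm M}^I\ge ct$. This proves both lower bounds in this range.

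\paragraph{Smaller orders}
From now on let $K\le n/(\log n)^{4d}$, and put
\[
r_0=(K/n)^{1/d},\qquad\rho=r_0\log n,\qquad m=n\rho^d,\qquad\lambda=K^{-\eta/8},\qquad\beta=\lambda^2m^{-(d+1)}.
\]
Note that $\rho\log^2n\to0$. Call a $(d+2)$-tuple of $X$ \emph{critical} if its diameter is at most $\rho$ and moving each of its points by at most $\beta\rho$ can make $D$ vanish. \emph{Components} are the connected components of the hypergraph of critical tuples, including isolated points.

\begin{lemma}\label{lem:comp}
With probability tending to $1$, all components have diameter at most $\rho\log^2n$.
\end{lemma}
\pf Rescale by $1/\rho$, so that the Poisson intensity is $m$. Within a fixed ball, uniformly over linear subspaces $H\subset\R^{d+2}$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\{x:\operatorname{dist}(v(x),H)\le t\}\le
\begin{cases}Ct,&\operatorname{codim}H\ge1,\\ Ct^{3/2},&\operatorname{codim}H\ge2.\end{cases}
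\end{equation}
For the first bound, take a unit functional annihilating $H$. If its quadratic coefficient is bounded below, it confines some $|x-o|^2$ to an interval of length $Ct$, which suffices because $d\ge2$. Otherwise either a directional derivative or the function itself is bounded below in absolute value.

For the second bound, take orthonormal $L_1,L_2$ annihilating $H$, with $L_1\circ v$ affine. The first confines $x$ to a slab of width $Ct$. For small $t$, on each hyperplane of the slab, $L_2\circ v$ is a polynomial of degree at most two with norm bounded below. Its sublevel set has measure $O(\sqrt t)$.

Fix an integer $s$ with $m\lambda^s\to0$. This is possible because $m\le K^2$. Call a unit grid cube \emph{bad} if there are critical tuples $T_1,\dots,T_s$ such that $T_1$ meets the cube, and each later tuple meets the union of the earlier ones without being contained in it. This event depends only on the points within distance $s$ of the cube. We show that its probability tends to $0$.

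Put the origin in the cube. For a set $T$ of points, let $\sv(T)$ be the least singular value of the matrix of their lifts. Discard the event that some $j$ points within distance $s$ of the cube, with $2\le j\le d+1$, have $\sv<\lambda m^{1-j}$. For $j=2$, the expected number of such sets is $O(m^2(\lambda/m)^d)=o(1)$. For $j\ge3$, one lift must lie within $C\lambda m^{1-j}$ of the span of the others. By \eqref{eq:vol}, the expected number is
\[
O\big(m^j(\lambda m^{1-j})^{3/2}\big)=o(1).
\]

Now let $T'$ be a set of $j$ points, with $1\le j\le d+1$ and $\sv(T')\ge\lambda m^{1-j}$. If $T\supset T'$ is critical, some unit linear combination of its lifts has norm $O(\beta)$. Since $\beta\ll\sv(T')$, some point of $T\setminus T'$ has a coefficient of size at least $c\,\sv(T')$. Its lift is within $C\beta/\sv(T')$ of the span of the others. By \eqref{eq:vol}, the expected number of ways to complete $T'$ with new points is at most
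\[
Cm^{d+2-j}\beta/\sv(T')\le C\lambda .
\]
Starting from a point of the cube and adding $s$ tuples gives $\mathbb P(\text{bad})\le o(1)+Cm\lambda^s=o(1)$.

Every cube that meets a component of diameter greater than $s$ is bad. So a component of diameter greater than $\log^2n$ gives a self-avoiding path of $c\log^2n$ touching bad cubes. A fixed fraction of the cubes on any such path have independent events. A union bound over paths gives probability at most $n\exp(-c\log^2n)$. \done

\begin{lemma}\label{lem:deform}
The following holds with probability tending to $1$. Let $\Phi:\Omega\to\R^d$ be $C$-bi-Lipschitz. For each $a\in\Omega$, let $\phi_a$ be an orientation-preserving M\"obius map that is $C$-bi-Lipschitz on $B(a,3\rho\log^2n)$ and satisfies
\begin{equation}\label{eq:osc}
|\phi_a-\Phi|\le\beta\rho/\log n\quad\text{on }\Omega\cap B(a,2\rho\log^2n).
\end{equation}
Choose a point $a$ in each component, and put $y_i=\phi_a(x_i)$ on that component. After an arbitrarily small perturbation of the moved points, $Y$ is in general position and $\T_K^I(Y)=\T_K^I(X)$.
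\end{lemma}
\pf By Lemma~\ref{lem:comp}, $|y_i-\Phi(x_i)|\le\beta\rho/\log n$ for all $i$. We first check that $D$ keeps its sign on every tuple of diameter at most $\rho$. A critical tuple is moved by a single M\"obius map. For any other such tuple, let $a$ be one of its points. By \eqref{eq:osc}, $|\phi_a^{-1}(y_i)-x_i|<\beta\rho$ on the tuple, and such a motion cannot change the sign. These signs also survive a small generic perturbation.

By Chernoff bounds, every ball of radius $Cr_0$ in $\Omega$ contains more than $K$ points of $X$. Since $\Phi$ is bi-Lipschitz, the same holds for $Y$ near $\Phi(\Omega')$, with a larger constant. So both clouds have the following property.
\begin{itemize}
\item[($*$)] If a closed ball of radius at least $C'r_0$ contains the point with index $i\in I$, then its interior contains more than $K$ points whose indices $k$ satisfy $|x_k-x_i|=O(r_0)$.
\end{itemize}

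Let $(Q,E)$ belong to $\T_K$ of either cloud, and let $i\in(Q\cup E)\cap I$. By ($*$), its sphere has radius $O(r_0)$. Hence $Q\cup E$ lies in $N=\{k:|x_k-x_i|\le\rho/2\}$. The signs of $D$ on $N$ agree in the two clouds. So, in the other cloud, the sphere through $E$ also separates $Q$ from $N'=N\setminus(Q\cup E)$.

Since $\rho/r_0\to\infty$, the convex hull of the points of $N'$ contains the points of $E$. Thus $N'$ is the outer part and $Q$ is the inner part. By ($*$), this sphere too has radius $O(r_0)$, so it encloses no point with index outside $N$. Hence $(Q,E)$ belongs to both tilings. \done

\noindent\textbf{Proof of Theorem~\ref{thm:main}(2).} Fix a nonzero smooth vector field $\psi$ supported in $[0.4,0.6]^d$. Put
\[
t=\beta/\log^4n,\qquad\Phi=\id+t\psi,\qquad\phi_a(x)=x+t\psi(a).
\]
Then \eqref{eq:osc} holds, so $\T_K^I(Y)=\T_K^I(X)$. Only points within distance $o(1)$ of the support move.

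Consider a member of $\T_K$ of either cloud that does not meet $I$. Its sphere passes through unmoved points outside $\Omega'$. If it enclosed a moved point in the other cloud, it would enclose a ball of radius $0.01$ inside $\Omega'$. It would then enclose points of $I$ in both clouds, which is impossible. Therefore $\T_K(Y)=\T_K(X)$.

We have $y_i=x_i+t\psi(x_i)+o(t)$. Suppose that a M\"obius map $g$ satisfies $|g(y_i)-x_i|\le c't$ for all $i$. By Lemma~\ref{lem:near}, applied to the unmoved points in $[0,\frac14]^d$, the map $g$ moves all of $\Omega$ by at most $Cc't$. So $|y_i-x_i|\le Cc't$ for all $i$, which is false for small $c'$. Hence, for large $A$,
\[
d_{\rm M}(X,Y)\ge ct=\frac{c\,K^{-(d+1)-\eta/4}}{(\log n)^{d(d+1)+4}}\ge K^{-(d+1)-\eta}.
\]
\done

\noindent\textbf{Proof of Theorem~\ref{thm:plane}(2) and (3).} For holomorphic $\Phi$, take the M\"obius map with the same $2$-jet at $a$:
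\[
\phi_a(a+w)=\Phi(a)+\frac{\Phi'(a)\,w}{1-w\,\Phi''(a)/(2\Phi'(a))}.
\]
If $|\phi_a-\Phi|\le Ct|w|^3$, then \eqref{eq:osc} holds whenever
\[
t\le t_*:=\frac{\beta}{\rho^2\log^8n}=\frac{n\,K^{-4-\eta/4}}{\log^{16}n}.
\]
A fixed injective $\Phi$ satisfies the cubic estimate with $t=1$. If $K\le n^{1/4-\eta}$, then $t_*\ge1$ for large $n$, and Lemma~\ref{lem:deform} proves part 3.

For part 2, take $\Phi(z)=z+tz^3$ with $t=\min(c,t_*)$. The cubic estimate holds with this $t$. Lemma~\ref{lem:deform} gives a cloud $Y$ with $y_i=\Phi(x_i)+o(t)$.

Suppose that $|g(y_i)-x_i|\le c't$ for all $i\in I$. By Lemma~\ref{lem:near}, the matrix of $g$ is $\Id+O(t)$. So $g\Phi-\id$ is holomorphic and $O(t)$-Lipschitz on $\Omega'$. By density it is bounded there by $2c't$. Cauchy's estimates show that the Schwarzian derivative of $g\Phi$ at the centre of $\Omega'$ is $O(c't)$. But it equals the Schwarzian derivative of $\Phi$, which is $6t+O(t^2)$. This is impossible for small $c$ and $c'$. Hence, for large $A$,
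\[
d_{\rm M}^I(X,Y)\ge c't\ge K^{-\eta}\min(1,n/K^4).
\]
\done

\end{document}
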